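# Exponential Decay of Stationary Points in Nonlinear Receding Horizon Control: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-based planners for nonlinear receding horizon control return approximate stationary points, which need not be optimal. Westenbroek, Simchowitz, Jordan and Sastry gave conditions under which all such points have exponentially decaying state trajectories. We give a simpler proof of their theorem, using one integration by parts and one Lyapunov function. It needs no auxiliary optimal control problem, no Polyak–Łojasiewicz inequality and no case distinction. A single estimate implies both original bounds, constants included, after a normalization of the cost without which those bounds are false.

## 1 Introduction

Receding horizon control (RHC) steers a nonlinear system by repeatedly solving a finite-horizon planning problem. Classical stability analyses compare the cost of an optimal plan with that of a competitor. A local search method only delivers a plan whose gradient is small, and for a nonconvex problem this permits no such comparison.

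Westenbroek, Simchowitz, Jordan and Sastry [1] showed that a small gradient can nevertheless suffice. Informally, they require that (1) the costs are strongly convex, (2) the Jacobian linearizations are uniformly stabilizable, and (3) the drift left over by linearization can be cancelled by a cheap input. Their main result, [1, Theorem 1], says that every approximate stationary point then decays exponentially, uniformly in the horizon, up to an error proportional to the norm of its gradient.

Their proof recovers a comparison of costs in four steps:

1. It builds a convex surrogate problem with the same value and gradient as the true one.
2. It converts approximate stationarity into approximate optimality for the surrogate, using the Polyak–Łojasiewicz inequality.
3. It bounds the optimal value of the surrogate on each tail $[s,T]$, and deduces that the cost-to-go decays.
4. It bounds the state by the cost-to-go. This takes a case analysis, and the end of the horizon needs separate treatment when the terminal cost is degenerate.

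We do not compare costs at all. Pairing the costate with one variation of the trajectory bounds the energy of each tail directly. Adding a multiple of $\|x\|^2$ to that energy gives a Lyapunov function which already controls the state. Steps 1, 2 and 4 disappear, and step 3 reduces to completing squares.

The whole proof is in Section 3.2 and the Appendix. Section 3.3, which the proof does not use, justifies two conventions left implicit in [1] and corrects a side remark made there.

**Further Background on the Method.** Two ideas are retained from [1]: combining a drift-cancelling input with a stabilizing one, and bounding every tail by its initial state. Pairing the costate with the state is a standard source of energy estimates in turnpike theory; see Porretta and Zuazua [2]. Adding a storage function to a value function is a device of Grimm, Messina, Tuna and Teel [3]; see also [4, Theorem 1]. We apply it along one open-loop trajectory that need not be optimal. Among later works, Pfrommer et al. [5, Appendix B.2] extend the theorem to a related notion of stationarity by reusing its proof. Pal, Chiu and Gupta [6] obtain exponential estimates for discrete-time stationary points near a steady state. We know of no previous proof of the global theorem other than that of [1].

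## 2 Preliminaries

Consider the system $\dot x=F(x,u)$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. We write $\|\cdot\|$ for the Euclidean norm and number the assumptions as in [1].

**Assumption 1.** $F(0,0)=0$.

**Assumption 2.** $F$ is continuously differentiable, and there is $L_F>0$ such that, for all arguments,
$$\|F(x_1,u_1)-F(x_2,u_2)\|\le L_F(\|x_1-x_2\|+\|u_1-u_2\|).$$

An initial state $x_0$ and an input $u\in\mathcal U_T:=\mathcal L^\infty([0,T],\mathbb R^m)$ determine a trajectory $(x,u)$, whose cost is
$$J_T(u;x_0)=\int_0^T\big(Q(x)+R(u)\big)\,dt+V(x(T)).$$
Time arguments are often omitted, and differential relations hold almost everywhere.

### 2.1 Linearizations and Stationary Points

Along a trajectory, define the Jacobian linearization and the drift by
$$A=\partial_xF(x,u),\qquad B=\partial_uF(x,u),\qquad d=F(x,u)-Ax-Bu.$$
The only result we quote is the textbook adjoint formula [7, Section 5.6]. The $\mathcal L^2$ gradient $g=\nabla J_T(u;x_0)$ is given by
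$$g=B^\top p+\nabla R(u),\qquad -\dot p=A^\top p+\nabla Q(x),\qquad p(T)=\nabla V(x(T)). \tag{1}$$

**Definition 1.** The input $u$ is an *$\epsilon$-first-order stationary point* ($\epsilon$-FOS) if $\int_0^T\|g\|^2dt\le\epsilon^2$.

## 3 Exponential Decay of Approximate Stationary Points

### 3.1 Assumptions and Main Result

The first condition concerns the costs.

**Assumption 3.** Each $f\in\{Q,R,V\}$ is nonnegative and twice continuously differentiable, with $f(0)=0$ and $\alpha_fI\preceq\nabla^2f\preceq\beta_fI$. Here $\alpha_Q,\alpha_R>0$ and $\alpha_V\ge0$.

Nonnegativity is used tacitly in [1] and cannot be dropped (Section 3.3.1). The other conditions say that the drift can be cancelled, that what remains can be stabilized, and that cancellation is cheap.

**Assumption 4.** Along every trajectory, $d(t)\in\operatorname{range}B(t)$.

With $w:=B^\dagger d$, every trajectory therefore satisfies the exact equation
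$$\dot x=Ax+B(u+w). \tag{2}$$

**Assumption 5.** There is $\gamma>0$ such that, along every trajectory of every length $T\ge0$,
$$\inf_{v\in\mathcal L^2}\Big\{\int_0^T(\|y\|^2+\|v\|^2)\,dt+\|y(T)\|^2\Big\}\le\gamma\|x(0)\|^2,$$
where $\dot y=Ay+Bv$ and $y(0)=x(0)$.

**Assumption 6.** Along every trajectory, $\|w\|\le L_x\|x\|+L_u\|u\|$, where $L_x^2\le\frac{\alpha_Q}{8\beta_R}$ and $L_u^2\le\frac{\alpha_R}{8\beta_R}$.

Set
$$\beta=\max\{\beta_Q,\beta_R,\beta_V\},\qquad \theta=8\beta_R\max\Big\{\frac{L_x^2}{\alpha_Q},\frac{L_u^2}{\alpha_R}\Big\}\le1,$$
$$K=L_F\Big(3+\frac{\alpha_Q}{\alpha_R}\Big),\qquad \mathcal C_1=4\gamma\beta,\qquad \mathcal C_2=\frac{1+\theta}{2\alpha_R}.$$
The constants $\mathcal C_1$ and $\mathcal C_2$ are those of [1].

**Theorem 1.** *Let Assumptions 1–6 hold, let $T\ge0$ and $x_0\in\mathbb R^n$, and let $u\in\mathcal U_T$ be an $\epsilon$-FOS of $J_T(\cdot\,;x_0)$. Then for all $s\in[0,T]$,*
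$$\alpha_Q\|x(s)\|^2\le 2K\Big(\mathcal C_1e^{-\alpha_Qs/\mathcal C_1}\|x_0\|^2+\mathcal C_2\epsilon^2\Big). \tag{3}$$

In this notation, the two bounds stated in [1, Theorem 1] are
$$\|x(s)\|^2\le\Big(2K+\frac{2\alpha_Q}{\alpha_V}\Big)\Big(\mathcal C_1e^{-s/\mathcal C_1}\|x_0\|^2+\mathcal C_2\epsilon^2\Big)\quad\text{if }\alpha_V>0, \tag{4}$$
$$\|x(s)\|^2\le\Big(2K+\min\Big\{\frac2\delta,\frac{2\alpha_Q}{\alpha_R}\Big\}\Big)\Big(\mathcal C_1e^{(\delta-s)/\mathcal C_1}\|x_0\|^2+\mathcal C_2\epsilon^2\Big)\quad\text{for all }\delta>0. \tag{5}$$
Both follow at once from (3) when $\alpha_Q\ge1$. One can always arrange $\alpha_Q=1$ by dividing $J_T$, and hence $\epsilon$, by $\alpha_Q$. This preserves the assumptions and leaves (3) unchanged. Some such normalization is necessary, because (4) and (5) can fail for small $\alpha_Q$ (Section 3.3.1).

### 3.2 Proof of Theorem 1

Write
$$a=\alpha_Q\|x\|^2,\qquad b=\alpha_R\|u\|^2,\qquad \tau=\mathcal C_1/\alpha_Q,\qquad k=2-\theta\ge1.$$
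We use two facts, both proved in the Appendix. The first is the only place where stationarity enters. The second serves only to tidy the constants.

**Lemma 1.** *For every $s\in[0,T]$,*
$$\int_s^T\big(a+k(a+b)\big)\,dt\le\tau a(s)+\frac{2\epsilon^2}{\alpha_R}.$$

**Lemma 2.** $\tau L_F\ge1$.

Assumptions 1 and 2 and the AM–GM inequality give
$$\dot a\le2\alpha_QL_F\|x\|(\|x\|+\|u\|)\le L_F\Big(\big(2+\tfrac{\alpha_Q}{\alpha_R}\big)a+b\Big).$$
By Lemma 2, it follows that $\dot a\le K(a+b)-a/\tau$. Now define
$$W(s)=\int_s^T\big(a+k(a+b)\big)\,dt+\frac kK\,a(s)-\frac{2\epsilon^2}{\alpha_R}.$$
Lemma 1 says that $W\le(\tau+k/K)\,a$. Hence
$$\dot W=-a-k(a+b)+\frac kK\,\dot a\le-\frac1\tau\Big(\tau+\frac kK\Big)a\le-\frac W\tau .$$
Thus $e^{s/\tau}W(s)$ is nonincreasing, and
$$\frac kK\,a(s)-\frac{2\epsilon^2}{\alpha_R}\le W(s)\le e^{-s/\tau}\Big(\tau+\frac kK\Big)a(0).$$
Rearranging,
$$a(s)\le\Big(1+\frac{K\tau}k\Big)e^{-s/\tau}a(0)+\frac{2K}{k\alpha_R}\,\epsilon^2. \tag{6}$$
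Here $1+K\tau/k\le2K\tau$ by Lemma 2, and $2/k\le1+\theta$ because $0\le\theta\le1$. Since $\tau a(0)=\mathcal C_1\|x_0\|^2$, this proves (3). ∎

### 3.3 Counterexamples

#### 3.3.1 Scaling and Sign of the Costs

Take the scalar system $\dot x=u$, with $Q(z)=R(z)=V(z)=\lambda z^2/2$. Then $L_F=1$ and $w=0$, and the feedback $v=-y$ gives $\gamma=1$. The functions $x=e^{-t}$, $u=-x$, $p=\lambda x$ satisfy (1) with $g=0$ on every horizon.

Since $\mathcal C_1=4\lambda$, each of (4) and (5) would give $e^{-2s}=O(e^{-s/(4\lambda)})$ as $s\to\infty$. This is false for $\lambda<1/8$. For $\lambda<1/40$, bound (4) already fails at $s=0$. This explains the two factors $\alpha_Q$ in (3).

For the same system, take $Q(x)=V(x)=x^2/2-x$ and $R(u)=u^2/2$. Every assumption except nonnegativity holds, yet $x\equiv1$, $u\equiv0$ is stationary on every horizon, with $p\equiv0$.

#### 3.3.2 Size of the Drift

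A footnote in [1] suggests that the factor $1/8$ in Assumption 6 may be replaced by any number in $(0,1)$. The actual threshold is $\sigma_*^2\approx0.686$, where $\sigma_*=2\sqrt2-2$, and our argument covers everything below it.

**Proposition 1.** *Replace $1/8$ by $\sigma^2$ in Assumption 6, with $\sigma>0$. If $\sigma<\sigma_*$, every $\epsilon$-FOS satisfies $\|x(s)\|^2\le C(e^{-s/C}\|x_0\|^2+\epsilon^2)$, where $C$ depends only on the constants in the assumptions. If $\sigma>\sigma_*$, this can fail.*

*Proof.* Let $\sigma<\sigma_*$. We use the notation of the proof of Lemma 1. Put $X=\|x\|_{H_Q}$ and $U=\|u\|_{H_R}$, so that $\|w\|_{H_R}\le\sigma(X+U)$. The quadratic form $U(X+U)$ has largest eigenvalue $(1+\sqrt2)/2=1/\sigma_*$. Hence
$$\nabla Q(x)\cdot x+\nabla R(u)\cdot(u+w)\ge X^2+U^2-\sigma U(X+U)\ge(1-\sigma/\sigma_*)(a+b).$$
By Young's inequality, the rest of the integrand in (7) is bounded in absolute value by
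$$\tfrac12(1-\sigma/\sigma_*)(a+b)+C'(\|y\|^2+\|v\|^2+\|g\|^2)$$
for a constant $C'$. The terminal term is at least $-\beta\|y(T)\|^2$, by (8). Lemma 1 therefore holds with $k=1$ and with larger constants in place of $\tau$ and $2/\alpha_R$. The derivation of (6) then applies.

Now let $\sigma>\sigma_*$ and $\rho=1+\sqrt2$. The open set $\{(x,u)\in\mathbb R^2:2\sqrt2|x|<\sigma(|x|+|u|)\}$ contains $(1,-\rho)$ and excludes the origin. Choose a smooth $\chi:\mathbb R^2\to[0,1]$, compactly supported in this set, with $\chi(1,-\rho)=1$. Put
$$F(x,u)=\rho x+u-2\sqrt2\,\eta\,\chi(x,u)\sin\frac{x-1}\eta,\qquad Q=\frac{x^2}2,\quad R=\frac{u^2}2,\quad V=\frac{\rho x^2}2.$$
Off the support of $\chi$ we have $B=1$ and $d=0$. On it, uniformly as $\eta\downarrow0$,
$$B=1+O(\eta),\qquad d=2\sqrt2\,\chi\,x\cos\frac{x-1}\eta+O(\eta).$$
By compactness, a small fixed $\eta$ gives $B\ge1/2$ and $|w|\le\sigma(|x|+|u|)$ everywhere. Assumptions 1–4 are immediate. Assumption 5 holds because the bounded feedback $v=-(A+1)y/B$ gives $\dot y=-y$.

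At $(1,-\rho)$ we have $F=0$, $A=-1/\rho$ and $B=1$. So the constant trajectory at this point satisfies (1) with $p\equiv\rho$ and $g=0$, on every horizon. ∎

## 4 Future Directions

The proof uses convexity only to write $\nabla f(z)=H_fz$ with $H_f$ symmetric and $\alpha_fI\preceq H_f\preceq\beta_fI$. Some nonconvex costs have this property. It would be useful to know whether they help when passing to linearizing coordinates destroys convexity, as in the flexible-joint example of [1]. Input constraints are a second open direction, since the variation used in Lemma 1 need not be feasible.

## Appendix

**Proof of Lemma 1.** Fix $s$ and any $v\in\mathcal L^2([s,T],\mathbb R^m)$. Let $\dot y=Ay+Bv$ with $y(s)=x(s)$, and put $h=u+w-v$. The function $w$ is measurable, and it is essentially bounded by Assumption 6, so $h\in\mathcal L^2$.

By (2), the difference $x-y$ vanishes at time $s$ and has derivative $A(x-y)+Bh$. By (1),
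$$\frac{d}{dt}\,\big[p\cdot(x-y)\big]=-\nabla Q(x)\cdot(x-y)-(\nabla R(u)-g)\cdot h .$$
Integrating over $[s,T]$ gives
$$\big[\nabla V(x)\cdot(x-y)\big]_{t=T}+\int_s^T\Big(\nabla Q(x)\cdot(x-y)+(\nabla R(u)-g)\cdot h\Big)dt=0. \tag{7}$$

We bound each term from below. Each $f\in\{Q,R,V\}$ is minimized at $0$, so $\nabla f(z)=H_fz$, where $H_f=\int_0^1\nabla^2f(rz)\,dr$ lies between $\alpha_fI$ and $\beta_fI$. Write $\|\xi\|_H^2=\xi^\top H\xi$. For $f=Q$ and $f=V$,
$$4\nabla f(x)\cdot(x-y)=3\|x\|_{H_f}^2-4\|y\|_{H_f}^2+\|x-2y\|_{H_f}^2\ge3\alpha_f\|x\|^2-4\beta\|y\|^2. \tag{8}$$
For the input term, use $u-h=v-w$ and $4g\cdot h\le2\alpha_R\|h\|^2+2\|g\|^2/\alpha_R$:
$$\begin{aligned}
4(\nabla R(u)-g)\cdot h&=2\|u\|_{H_R}^2-2\|v-w\|_{H_R}^2+2\|h\|_{H_R}^2-4g\cdot h\\
&\ge2b-4\beta\|v\|^2-4\beta_R\|w\|^2-\frac{2\|g\|^2}{\alpha_R}.
\end{aligned}\tag{9}$$
Assumption 6 gives $4\beta_R\|w\|^2\le8\beta_R(L_x^2\|x\|^2+L_u^2\|u\|^2)\le\theta(a+b)$. Substituting (8) and (9) into four times (7),
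$$\int_s^T\big((3-\theta)a+(2-\theta)b\big)dt\le4\beta\Big(\int_s^T(\|y\|^2+\|v\|^2)\,dt+\|y(T)\|^2\Big)+\frac{2\epsilon^2}{\alpha_R}.$$
The integrand on the left is $a+k(a+b)$. Since the system is time invariant, Assumption 5 applies to the trajectory restricted to $[s,T]$. Taking the infimum over $v$ bounds the first term on the right by $4\beta\gamma\|x(s)\|^2=\tau a(s)$. ∎

**Proof of Lemma 2.** Take any trajectory of length $1/L_F$ with $x(0)\ne0$, and any pair $(y,v)$ as in Assumption 5. Since $\|A\|,\|B\|\le L_F$,
$$-\frac d{dt}\big[(1-L_Ft)\|y\|^2\big]\le L_F\|y\|^2+2L_F\|y\|(\|y\|+\|v\|)\le4L_F(\|y\|^2+\|v\|^2).$$
Integrating over $[0,1/L_F]$ and taking the infimum over $v$ gives $1\le4\gamma L_F$. Finally, $4\gamma\le\tau$ because $\alpha_Q\le\beta$. ∎

## References

[1] T. Westenbroek, M. Simchowitz, M. I. Jordan and S. S. Sastry, "On the stability of nonlinear receding horizon control: A geometric perspective," arXiv:2103.15010, 2021.

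[2] A. Porretta and E. Zuazua, "Long time versus steady state optimal control," *SIAM Journal on Control and Optimization*, vol. 51, no. 6, pp. 4242–4273, 2013.

[3] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Transactions on Automatic Control*, vol. 50, no. 5, pp. 546–558, 2005.

[4] J. Köhler, M. N. Zeilinger and L. Grüne, "Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs," arXiv:2110.11021, 2021.

[5] D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni and S. Tu, "The power of learned locally linear models for nonlinear policy optimization," arXiv:2305.09619, 2023.

[6] M. Pal, C.-Y. Chiu and V. Gupta, "Asymmetric exponential turnpike behavior in nonlinear optimal control through localized boundary sensitivity," arXiv:2612.36531, 2026.

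[7] E. Polak, *Optimization: Algorithms and Consistent Approximations*. Springer, 1997.
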